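\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\HL}{\mathcal{H}_L}
\newcommand{\HR}{\mathcal{H}_{R_\infty}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Diffuse Limit of Permanental Process Models\\ with General Fixed Effects and Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a permanental process with finitely many fixed effects and a Gaussian prior, LeDuc showed that the diffuse limit of the penalty is half the squared norm of a Reproducing Kernel Hilbert Space (RKHS). We find the diffuse limit for an arbitrary linear space of effects and a class of priors that need not be Gaussian or log-concave. The limit problem does not depend on the prior, and has an explicit kernel on the set where the Christoffel function of the effects is positive. Every limit of the estimators is a representer expansion fitted to the events in that set alone; all other events are discarded. For homogeneous penalties we compute the mass that the discarded events take with them. The limiting estimator is consistent exactly when almost surely no event is discarded.
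\end{abstract}

\noindent\textbf{Keywords:} Point processes, Reproducing Kernel Hilbert Spaces, diffuse priors, Christoffel functions.

\section{Introduction}

Maps of plants, disease cases or fires are often analyzed as Poisson processes whose intensity depends partly on known features of the region and partly on unexplained spatial variation. In the permanental model \cite{MM} the intensity is the square of a Gaussian process. With a term for the known features it reads
\begin{equation}\label{eq:model}
\lambda(s)=\frac c2 f(s)^2,\qquad f=g+v,
\end{equation}
where $g$ is regularized through a kernel $k$ and $v$ lies in a linear space $V$ of fixed effects. The square is convenient because $\int\lambda\dd\mu$ is a quadratic form in $f$. Flaxman, Teh and Sejdinovic \cite{FTS} absorbed this form into the RKHS penalty, obtaining an equivalent kernel to which the representer theorem applies, and Walder and Bishop \cite{WB} built a Bayesian method on it.

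Fixed effects were added by LeDuc \cite{LeDuc}, in analogy with the null space of a smoothing spline \cite{KW}. There the domain is compact, $k$ is continuous, $V$ is spanned by finitely many continuous functions, and the coefficients have a $N(0,\tau^2I)$ prior. The main result \cite[Proposition 2.2]{LeDuc} says that, as $\tau\to\infty$, the pointwise limit of the penalties is half the squared norm in the RKHS of the limiting equivalent kernel. More general effects and other priors are posed as future work. Both arise naturally. A factor with unboundedly many levels, a harmonic trend, or an unknown function of a covariate needs an infinite-dimensional $V$, and sparse or heavy-tailed priors give no equivalent kernel at finite $\tau$.

We treat both extensions, with no restriction on the dimension of $V$. The answer is governed by
\begin{equation}\label{eq:B}
B(s)=\sup\{v(s)^2:\ v\in V,\ \|v\|_2\le1\},
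\end{equation}
the reciprocal of the Christoffel function of $V$. Call $s$ \emph{regular} if $B(s)<\infty$ and \emph{singular} otherwise. We show that the equivalent kernels converge exactly on the regular set, to an explicit kernel $r_\infty$. Read literally, the identity of \cite{LeDuc} fails for every infinite-rank Gaussian prior when the covariance operators are compact. It holds for all the effects and priors considered here once the pointwise limit is replaced by the variational one.

Our main result, Theorem \ref{thm:main}, concerns the estimators themselves and allows events at singular points, where the unpenalized likelihood is unbounded. The estimators still have limits. Each limit globally maximizes the limiting likelihood of the regular events alone, and has the form
\[
\hat f=\sum_{i:\ B(s_i)<\infty}\alpha_i\,r_\infty(\cdot,s_i).
\]
The prior does affect the amount of fitted mass that disappears with the singular events. Under a Sobolev prior each of them takes away mass $1-\theta$, where $\theta$ is a Gagliardo--Nirenberg exponent. Finally, for kernels of finite trace, we prove that the limiting estimator is consistent at an intensity in the closure of the model if and only if that intensity gives no mass to the singular set. No entropy or positivity condition is needed.

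Several ingredients are classical. Sums and monotone limits of kernels go back to Aronszajn \cite{Aron}, and the need to relax a decreasing limit of quadratic forms is known from Simon \cite{Simon} and from $\Gamma$-convergence \cite{DM}. Sections \ref{sec:kernel} and \ref{sec:penalty} apply these ideas. The link between diagonals of equivalent kernels and Christoffel functions appears in \cite{PBV}. In regression, finitely many unpenalized features are handled through a projected kernel in \cite{TA}, and the diffuse limit of a Gaussian process posterior mean is an interpolant \cite{LLOK}. The unboundedness of nonparametric likelihoods is an old observation \cite{dMTT}. For $k=0$ and band-limited $V$, our limiting estimator is the Poisson version of the one in \cite{ACS}, where consistency is shown for strictly positive densities. Consistency of the squared-link mode with a fixed finite basis is studied in \cite{CJ}. To our knowledge, Theorem \ref{thm:main}, the mass formulas and the consistency criterion are new.

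\section{The Diffuse Limit for General Effects and Priors}

After stating the assumptions, we pass to the limit in the kernel, then in the penalty, and last in the estimator.

\subsection{Assumptions}

Let $c,\gamma>0$, and let $(\Omega,\mu)$ be a $\sigma$-finite measure space with $L^2=L^2(\mu)$ separable. Let $k$ be a positive semidefinite kernel, possibly zero, whose RKHS $\HK$ is separable and consists of square-integrable functions. The inclusion $J:\HK\to L^2$ is bounded by the closed graph theorem, and $K=JJ^*$ is the integral operator of $k$.

Let $V$ be any linear space of everywhere defined, square-integrable real functions. We assume that the regular set $\Omega_0=\{B<\infty\}$ is measurable. This is automatic if $V$ is countably spanned, is a separable RKHS, or consists of continuous functions on a space with its Borel sets. The events $s_1,\dots,s_d$ may be repeated. At each of them some member of $\HK+V$ is assumed to be nonzero, since otherwise the likelihood vanishes identically.

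Write $\Vb$ for the closure of $V$ in $L^2$ and $\Pi$ for the orthogonal projection onto it. For $s\in\Omega_0$ there is a unique $b_s\in\Vb$ with $v(s)=\ip{v}{b_s}$ for all $v\in V$. We use this formula to assign values on $\Omega_0$ to every $v\in\Vb$. They agree almost everywhere with $v$, because an $L^2$-convergent sequence has an almost everywhere convergent subsequence. Put $b(s,t)=\ip{b_s}{b_t}$, so that $b(s,s)=B(s)$.

The following examples show the range of possibilities.
\begin{itemize}
\item If $V$ is spanned by finitely many functions that are independent in $L^2$, as in \cite{LeDuc}, every point is regular.
\item If $V$ is the space of square-integrable harmonic functions on an open set $\Omega\subset\R^D$ with Lebesgue measure, every point is regular by the mean value property.
\item Let $\mu$ be finite, let $x:\Omega\to\R$ be a covariate, and let $V=\{h\circ x:\ h\text{ bounded and continuous}\}$. Narrow bumps $h$ show that $B(s)=1/\mu\{t:x(t)=x(s)\}$. For a covariate that is zero on part of the region and varies continuously elsewhere, both kinds of point can have positive measure.
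\item Let $V$ be all polynomials on $\R$, with $\mu$ nonzero, atomless and having all moments. Every point is regular if the moment problem of $\mu$ is indeterminate, and none is if it is determinate \cite[Chapter 2]{Akh}.
\end{itemize}

A prior on the effects enters through a penalty $P_\tau:V\to[0,\infty]$. We call the family $(P_\tau)$ \emph{diffuse} if it satisfies two conditions.
\begin{itemize}
\item[(D1)] $P_\tau(0)=0$, and $P_\tau(v/2)\le P_\tau(v)$ for all $v$.
\item[(D2)] If $\tau_n\to\infty$, $P_{\tau_n}(v_n)<\infty$, and $P_{\tau_n}(v_n)-P_{\tau_n}(v_n/2)$ is bounded, then
\[
\limsup_{n}\,\bigl[P_{\tau_n}(v_n+v)-P_{\tau_n}(v_n)\bigr]\le0\qquad\text{for every }v\in V.
\]
\end{itemize}
Thus a fixed shift costs nothing in the limit. Taking $v_n=0$ shows that $P_\tau(v)\to0$ for each $v$. All families below are assumed diffuse.

One example is $P_\tau(v)=(\|v\|_V/\tau)^q$, for any seminorm and any $q>0$. Here the hypothesis of (D2) bounds $\|v_n\|_V/\tau_n$, and $t^q$ is uniformly continuous on bounded sets. This covers Gaussian, lasso, Besov and total variation penalties. For another, let $x_1,x_2,\dots$ be an algebraic basis of $V$, let $\sigma_j>0$, and set
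\[
P_\tau\Bigl(\sum_j\beta_jx_j\Bigr)=\sum_j\rho\bigl(|\beta_j|/(\tau\sigma_j)\bigr),
\]
with $\rho$ nondecreasing and uniformly continuous and $\rho(0)=0$. Condition (D2) holds because a shift changes only finitely many coordinates. This covers Student and Cauchy priors. We may also set the penalty to $\infty$ outside the span of $x_1,\dots,x_{p(\tau)}$, where $p(\tau)\to\infty$. With $\rho=0$ this is a flat prior on a growing number of covariates.

\subsection{The Problem for Finite $\tau$}

It is useful to keep the two components of $f$ separate. For $z=(g,v)$ in $\Z_0=\HK\times V$, put
\[
f_z=g+v,\qquad \|z\|^2=c\|f_z\|_2^2+\gamma\|g\|_K^2 .
\]
The penalized log-likelihood of \eqref{eq:model} is
\begin{equation}\label{eq:ltau}
\ell_\tau(z)=\sum_{i=1}^d\log\Bigl(\frac c2f_z(s_i)^2\Bigr)-\frac12\|z\|^2-P_\tau(v).
\end{equation}
By \emph{estimators} we mean pairs $\hat z_\tau=(\hat g_\tau,\hat v_\tau)$ such that $\ell_\tau(\hat z_\tau)$ is finite and $\sup\ell_\tau-\ell_\tau(\hat z_\tau)\to0$ as $\tau\to\infty$. They exist whenever the suprema are finite, and they include exact maximizers. We write $\hat f_\tau=\hat g_\tau+\hat v_\tau$ and $\hat\lambda_\tau=\frac c2\hat f_\tau^2$.

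In the \emph{Gaussian case}, $V=\HL$ is the RKHS of a kernel $l$ with integral operator $L$, and $P_\tau(v)=\gamma\|v\|_L^2/(2\tau^2)$. Let $k_\tau=k+\tau^2l$. By the theorem on sums of kernels \cite{Aron}, the minimum of $\|z\|^2+2P_\tau(v)$ over the decompositions of a function $f$ is $c\|f\|_2^2+\gamma\|f\|_{K_\tau}^2$. The reproducing kernel $r_\tau$ for this squared norm is the equivalent kernel, and its integral operator is $R_\tau=K_\tau(cK_\tau+\gamma I)^{-1}$ \cite{FTS}. Both are given by squared dual norms:
\begin{equation}\label{eq:dual}
\sup_{z\in\Z_0}\bigl\{2\Lambda(f_z)-\|z\|^2-2P_\tau(v)\bigr\}=
\begin{cases}
\sum_{i,j}a_ia_jr_\tau(t_i,t_j)&\text{if }\Lambda(f)=\sum_ia_if(t_i),\\
\ip{h}{R_\tau h}&\text{if }\Lambda(f)=\ip hf .
\end{cases}
\end{equation}

\subsection{The Limit of the Kernel}\label{sec:kernel}

We first project the effects out of the random component. Define
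\[
U=(I-\Pi)J,\qquad G=\gamma I+cU^*U\ \text{ on }\HK,\qquad \kappa_s=k(\cdot,s)-J^*b_s\quad(s\in\Omega_0).
\]

\begin{lemma}\label{lem:Z}
The space $\Z=\HK\times\Vb$ is a Hilbert space under $\|\cdot\|$, this norm is equivalent to $\|g\|_K+\|v\|_2$, and $\Z_0$ has dense image in $\Z$. The functional $z\mapsto f_z(s)$ on $\Z_0$ is bounded for $\|\cdot\|$ if and only if $s\in\Omega_0$. It is then represented in $\Z$ by
\begin{equation}\label{eq:es}
e_s=\bigl(G^{-1}\kappa_s,\ c^{-1}b_s-\Pi JG^{-1}\kappa_s\bigr),
\end{equation}
and for $s,t\in\Omega_0$,
\begin{equation}\label{eq:r}
r_\infty(s,t):=\ip{e_s}{e_t}=\frac1c\,b(s,t)+\ip{\kappa_s}{G^{-1}\kappa_t}_K .
\end{equation}
\end{lemma}

\begin{proof}
The change of variables $(g,v)\mapsto(g,u)$ with $u=v+\Pi Jg$ is a bounded automorphism of the product space $\HK\times\Vb$. Since $f_z=u+Ug$ is an orthogonal decomposition in $L^2$,
\begin{equation}\label{eq:diag}
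\|z\|^2=c\|u\|_2^2+\ip{g}{Gg}_K .
\end{equation}
As $G$ is bounded and $G\ge\gamma I$, the first sentence follows. If $s$ is singular, evaluation is already unbounded on the pairs $(0,v)$. If $s$ is regular, then $f_z(s)=\ip{u}{b_s}+\ip{g}{\kappa_s}_K$. By \eqref{eq:diag}, its representer has $u=b_s/c$ and $g=G^{-1}\kappa_s$. This gives \eqref{eq:es} and \eqref{eq:r}.
\end{proof}

\begin{prop}\label{prop:kernel}
In the Gaussian case, $r_\tau(s,t)\to r_\infty(s,t)$ for $s,t\in\Omega_0$, and $r_\tau(s,s)\to\infty$ for $s\notin\Omega_0$. With $K^\perp=(I-\Pi)K(I-\Pi)$, the operators $R_\tau$ converge strongly to
\[
R_\infty=\frac1c\,\Pi+K^\perp(cK^\perp+\gamma I)^{-1}.
\]
\end{prop}

\begin{proof}
As $\tau\to\infty$, the left side of \eqref{eq:dual} increases to $\sup_z\{2\Lambda(f_z)-\|z\|^2\}$. This is the squared norm, possibly infinite, of the functional $z\mapsto\Lambda(f_z)$. Lemma \ref{lem:Z} and polarization give the claims about $r_\tau$.

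For $\Lambda=\ip h\cdot$, \eqref{eq:diag} shows that the limit is $c^{-1}\|\Pi h\|_2^2+\ip h{UG^{-1}U^*h}$. This equals $\ip h{R_\infty h}$ because $UU^*=K^\perp$. Finally, $0\le R_\infty-R_\tau\le c^{-1}I$ gives
\[
\|(R_\infty-R_\tau)h\|_2^2\le c^{-1}\ip h{(R_\infty-R_\tau)h}\to0 .\qedhere
\]
\end{proof}

So the existence of a limiting kernel at a point depends on $V$ and $\mu$ only. Changing $k$, $c$ or $\gamma$ has no influence on it.

\subsection{The Limit of the Penalty}\label{sec:penalty}

Values at individual singular points have no meaning in the limit. In this subsection, and whenever we speak of $\HR$, we therefore identify functions that agree everywhere on $\Omega_0$ and almost everywhere off it. Define
\begin{equation}\label{eq:HR}
\HR=\HK+\Vb,\qquad
\|f\|_{R_\infty}^2=c\|f\|_2^2+\gamma\inf\{\|g\|_K^2:\ f-g\in\Vb\},
\end{equation}
and let $Q_\tau(f)=\inf\{\frac12\|z\|^2+P_\tau(v):z\in\Z_0,\ f_z=f\}$. Empty infima are $\infty$.

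\begin{prop}\label{prop:penalty}
The space $\HR$ is a Hilbert space, and $r_\infty(\cdot,s):=f_{e_s}$ represents evaluation at each $s\in\Omega_0$. If almost every point is regular, $\HR$ is the RKHS of the kernel \eqref{eq:r} on $\Omega_0$. For every diffuse family, $Q_\tau$ converges to $\frac12\|\cdot\|_{R_\infty}^2$ in the following sense.
\begin{itemize}
\item[(a)] If $\tau_n\to\infty$ and $f_n\to f$ weakly in $L^2$ and pointwise on $\Omega_0$, then $\liminf Q_{\tau_n}(f_n)\ge\frac12\|f\|_{R_\infty}^2$.
\item[(b)] For each $f\in\HR$ there are $f_\tau\to f$ in $\HR$ with $Q_\tau(f_\tau)\to\frac12\|f\|_{R_\infty}^2$.
\end{itemize}
\end{prop}

\begin{proof}
The subspace $\mathcal N=\{z\in\Z:f_z=0\}$ is the common null space of the bounded map $z\mapsto f_z\in L^2$ and the functionals $\ip{\cdot}{e_s}$, $s\in\Omega_0$. Hence it is closed, and $e_s\in\mathcal N^\perp$. By \eqref{eq:HR}, the map $z\mapsto f_z$ is an isometry of $\mathcal N^\perp$ onto $\HR$. This proves the first two sentences.

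For (a), we may pass to a subsequence along which $Q_{\tau_n}(f_n)$ tends to its lower limit, and assume that limit is finite. Choose $z_n$ with $f_{z_n}=f_n$ and $\frac12\|z_n\|^2\le Q_{\tau_n}(f_n)+1/n$. A weak cluster point $z$ satisfies $f_z=f$, and the norm is weakly lower semicontinuous.

For (b), take $z\in\mathcal N^\perp$ with $f_z=f$, and $z_m=(g_m,v_m)\in\Z_0$ tending to $z$. Since $P_\tau(v_m)\to0$ for each $m$, we can let $m(\tau)\to\infty$ so slowly that $P_\tau(v_{m(\tau)})\to0$. The functions $f_\tau=f_{z_{m(\tau)}}$ satisfy $\limsup Q_\tau(f_\tau)\le\frac12\|z\|^2$, and (a) gives the reverse bound.
\end{proof}

The pointwise limit of the penalties is
\[
Q_\infty(f)=\frac c2\|f\|_2^2+\frac\gamma2\inf\{\|g\|_K^2:\ f-g\in V\},
\]
because $P_\tau\ge0$ and $P_\tau(v)\to0$. In the setting of \cite{LeDuc} we have $\Omega_0=\Omega$ and $V=\Vb$, so Propositions \ref{prop:kernel} and \ref{prop:penalty} contain the identity $Q_\infty=\frac12\|\cdot\|_{R_\infty}^2$ proved there. We can also say exactly how far that form of the identity extends.

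\begin{prop}\label{prop:pointwise}
The equality $Q_\infty=\frac12\|\cdot\|_{R_\infty}^2$ holds on $\HK+V$ if and only if $\HK\cap V$ is dense in $\HK\cap\Vb$ for the norm of $\HK$. In the Gaussian case with $K$ and $L$ compact, it holds on all of $\HR$ if and only if $\dim\Vb<\infty$.
\end{prop}

\begin{proof}
For $f=g+v$ with $v\in V$, the two infima are the squared distances in $\HK$ from $g$ to $\HK\cap V$ and to $\HK\cap\Vb$. They agree for every $g$ exactly when these subspaces have the same closure.

If $\dim\Vb<\infty$, then $V=\Vb$ and equality holds everywhere. Conversely, equality on $\HR$ forces $\Vb\subset\HK+\HL$. When $K$ and $L$ are compact, the right side is a countable union of compact subsets of $L^2$. By Baire's theorem $\Vb$ is then locally compact, hence finite-dimensional.
\end{proof}

The two penalties can differ even where both are finite, with continuous kernels and no singular points. On $[0,1]$, take continuous $x_j$ of unit $L^2$ norm supported in $(2^{-j},2^{1-j})$, and let $\sigma_j=2^{-j}/\|x_j\|_\infty$. Put $l=\sum_j\sigma_j^2x_j\otimes x_j$, $g_0=\sum_j\sigma_jx_j$ and $k=g_0\otimes g_0$. Then $B=\sum_jx_j^2$ is finite everywhere and $g_0\in\Vb\setminus V$. Hence $Q_\tau(g_0)=\frac12\|g_0\|_{R_\infty}^2+\frac\gamma2$ for every $\tau$.

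\subsection{The Limit of the Estimator}

Convergence of the penalties does not determine what the estimators do. A single singular event sends $\sup\ell_\tau$ to infinity, so the usual argument for convergence of maximizers does not apply. We compare the estimator with its own translates instead. Let $I_0=\{i:s_i\in\Omega_0\}$ and $d_0=|I_0|$, and define on $\HR$
\begin{equation}\label{eq:linf}
\ell_\infty(f)=\sum_{i\in I_0}\log\Bigl(\frac c2f(s_i)^2\Bigr)-\frac12\|f\|_{R_\infty}^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\hat z_\tau$ be estimators for any space of effects $V$ and any diffuse family. Every sequence $\tau_n\to\infty$ has a subsequence along which $\hat z_\tau$ converges weakly in $\Z$. Let $\hat z$ be any such limit and $\hat f=f_{\hat z}$. Along that subsequence the following hold.
\begin{itemize}
\item[(a)] $\hat f_\tau\to\hat f$ pointwise on $\Omega_0$ and weakly in $L^2$. The function $\hat f$ is a global maximizer of $\ell_\infty$, and with $\alpha_i=2/\hat f(s_i)$,
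\begin{equation}\label{eq:rep}
\hat z=\sum_{i\in I_0}\alpha_ie_{s_i},\qquad
\hat f=\sum_{i\in I_0}\alpha_i\,r_\infty(\cdot,s_i),\qquad
\|\hat z\|^2=\|\hat f\|_{R_\infty}^2=2d_0 .
\end{equation}
\item[(b)] $|\hat f_\tau(s_i)|\to\infty$ for every $i\notin I_0$.
\item[(c)] If all events are regular, then $\hat z_\tau\to\hat z$ in norm and $P_\tau(\hat v_\tau)\to0$. In particular $\hat f_\tau\to\hat f$ in $\HR$ and $\hat\lambda_\tau\to\frac c2\hat f^2$ in $L^1$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $z_n=(g_n,v_n)$, $f_n$ and $P_n$ for the objects at $\tau_n$. Since $\ell_{\tau_n}(z_n)$ is finite, $f_n(s_i)\neq0$ and $P_n(v_n)<\infty$.

\emph{Step 1: boundedness.} Comparing $z_n$ with $z_n/2$ in \eqref{eq:ltau} gives
\begin{equation}\label{eq:half}
\tfrac38\|z_n\|^2+\bigl[P_n(v_n)-P_n(v_n/2)\bigr]\le d\log4+o(1).
\end{equation}
Both terms on the left are nonnegative by (D1), so both are bounded. Thus weakly convergent subsequences exist and (D2) applies to $v_n$. Suppose now that $z_n\rightharpoonup\hat z$. The convergence of $f_n$ in (a) follows from Lemma \ref{lem:Z}.

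Take any further subsequence along which $f_n(s_i)\to y_i\in[-\infty,\infty]$ for all $i$, and let $F=\{i:|y_i|<\infty\}$. Then $I_0\subset F$, and $y_i=\hat f(s_i)$ for $i\in I_0$.

\emph{Step 2: translation.} For $w\in\Z_0$, comparing $z_n$ with $z_n+w$ and using (D2) gives
\begin{equation}\label{eq:shift}
\limsup_n\sum_{i=1}^d\log\Bigl[\Bigl(1+\frac{f_w(s_i)}{f_n(s_i)}\Bigr)^2\Bigr]\le\ip{\hat z}{w}+\frac12\|w\|^2 .
\end{equation}
The terms with $i\notin F$ tend to zero. Each functional $w\mapsto f_w(s_i)$ is nonzero, and finitely many affine hyperplanes cannot cover a real vector space. So some $w$ satisfies $y_i+f_w(s_i)\ne0$ for all $i\in F$. For this $w$, any term with $y_i=0$ would tend to $+\infty$, while all other terms have finite limits. Hence no $y_i$ is zero, and \eqref{eq:shift} becomes
\begin{equation}\label{eq:poly}
\prod_{i\in F}\Bigl(1+\frac{f_w(s_i)}{y_i}\Bigr)^2\le\exp\Bigl(\ip{\hat z}{w}+\frac12\|w\|^2\Bigr)\qquad(w\in\Z_0).
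\end{equation}

\emph{Step 3: singular events.} Suppose that $F$ contains the index of a singular event. By Lemma \ref{lem:Z} there are $w_m\in\Z_0$ with $\|w_m\|\to0$ and $\max_{i\in F}|f_{w_m}(s_i)|=1$. Along a subsequence, $(f_{w_m}(s_i))_{i\in F}$ tends to a nonzero vector $(a_i)$. Putting $w=tw_m$ in \eqref{eq:poly} and letting $m\to\infty$ gives
\[
\prod_{i\in F}(1+ta_i/y_i)^2\le1\qquad\text{for all }t\in\R .
\]
The left side is the square of a nonconstant polynomial, so this is impossible. Hence $F=I_0$. As the further subsequence was arbitrary, (b) follows.

\emph{Step 4: the limit problem.} Both sides of \eqref{eq:poly} are now continuous in $w$, so it holds for all $w\in\Z$. It says that $\hat z$ is a global maximizer over $\Z$ of
\[
\tilde\ell(z)=\sum_{i\in I_0}\log\Bigl(\frac c2\ip{z}{e_{s_i}}^2\Bigr)-\frac12\|z\|^2 .
\]
The gradient vanishes at $\hat z$, which gives the first formula in \eqref{eq:rep}. Its inner product with $\hat z$ gives $\|\hat z\|^2=2d_0$. In particular $\hat z\in\mathcal N^\perp$, and the isometry of Proposition \ref{prop:penalty} gives the rest of (a).

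\emph{Step 5: norm convergence.} If all events are regular, then for each $w\in\Z_0$,
\[
\liminf_n\ell_{\tau_n}(z_n)\ge\lim_n\ell_{\tau_n}(w)=\tilde\ell(w).
\]
Let $w\to\hat z$. The logarithmic terms of $\ell_{\tau_n}(z_n)$ converge to those of $\tilde\ell(\hat z)$, so
\[
\limsup_n\bigl[\tfrac12\|z_n\|^2+P_n(v_n)\bigr]\le\tfrac12\|\hat z\|^2 .
\]
Together with weak convergence, this proves (c).
\end{proof}

The representer structure therefore emerges in the limit even for priors that have none at finite $\tau$. As in \cite{ACS}, $\ell_\infty$ is strictly concave once the signs of the $f(s_i)$ are fixed, so there are at most $2^{d_0}$ possible limits. If the maximizer is unique up to sign, then $\hat\lambda_\tau$ converges on $\Omega_0$ without passing to a subsequence, to the same intensity for every diffuse prior.

\section{Recovering the Effects and the Lost Mass}

\subsection{The Two Components}

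To interpret a fit we need the fixed and random components separately. They can be read from the coefficients $\alpha_i$, and they are the limits of the components at finite $\tau$, even when $\HK$ and $\Vb$ overlap.

\begin{prop}\label{prop:recover}
In Theorem \ref{thm:main}, the limit $\hat z=(\hat g,\hat v)$ is
\[
\hat g=\sum_{i\in I_0}\alpha_iG^{-1}\kappa_{s_i},\qquad
\hat v=\frac1c\sum_{i\in I_0}\alpha_ib_{s_i}-\Pi J\hat g .
\]
For each $x\in\Vb$, along the subsequence,
\[
\ip{\hat v_\tau}{x}\to\frac1c\sum_{i\in I_0}\alpha_ix(s_i)-\ip{\hat g}{x}.
\]
If $K$ is compact, then $\hat g_\tau\to\hat g$ in $\HK$, whether or not there are singular events.
\end{prop}

\begin{proof}
The formulas follow from \eqref{eq:es}, \eqref{eq:rep} and weak convergence. For the last claim, compare $\hat z_\tau$ with $(\hat g,\hat v_\tau)$. Weak convergence in $\HK$ gives $\hat g_\tau(s_i)\to\hat g(s_i)$ for all $i$, and each $|\hat f_\tau(s_i)|$ stays away from zero. So the logarithmic terms differ by $o(1)$. The $L^2$ terms also differ by $o(1)$, since $J$ is compact and $\|\hat v_\tau\|_2$ is bounded. The terms $P_\tau$ are equal. Hence $\limsup\|\hat g_\tau\|_K\le\|\hat g\|_K$, which gives norm convergence.
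\end{proof}

\subsection{The Mass Carried by Singular Events}

Although singular events leave no trace in $\hat f$, they contribute to the fitted expected count at finite $\tau$. Let $K$ be compact and put $\Delta_\tau=\frac12\|\hat z_\tau\|^2-d_0$. By \eqref{eq:rep} and Proposition \ref{prop:recover}, along every convergent subsequence
\[
\int\hat\lambda_\tau\dd\mu=\int\frac c2\hat f^2\dd\mu+\Delta_\tau+o(1).
\]
Thus $\Delta_\tau$ is the mass lost in the limit. To compute it we need a lower bound for products of linear functionals. Such bounds are classical \cite{BST}, and the following elementary version suffices.

\begin{lemma}\label{lem:avg}
If $\xi$ is uniform on $[-1,1]$, then $\E\log[(x+\xi y)^2]\ge\log(y^2)-2$ for all real $x$ and all $y\ne0$.
\end{lemma}

\begin{proof}
By scaling, take $y=1$. The expectation is $\int_{x-1}^{x+1}\log|t|\dd t$. This is smallest at $x=0$, where it equals $-2$.
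\end{proof}

\begin{prop}\label{prop:mass}
Let $K$ be compact, let $V$ be a reflexive Banach space with continuous point evaluations, and let $P_\tau(v)=(\|v\|_V/\tau)^q$ with $q>0$. Put
\[
B_T(s)=\sup\{v(s)^2:\ \|v\|_2\le1,\ \|v\|_V\le T\}.
\]
Exact maximizers of $\ell_\tau$ exist, and for any choice of them, as $T\to\infty$,
\[
\frac1{\log T}\int_1^T\Delta_\tau\frac{\dd\tau}{\tau}
=\sum_{i\notin I_0}\Bigl(1-\frac{\log B_T(s_i)}{2\log T}\Bigr)+O\Bigl(\frac1{\log T}\Bigr).
\]
\end{prop}

\begin{proof}
The inclusion of $V$ in $L^2$ is bounded by the closed graph theorem. On the reflexive space $\HK\times V$, the function $\ell_\tau$ is weakly upper semicontinuous and tends to $-\infty$ at infinity. So it attains its maximum $M(\tau)$.

As a supremum of affine functions of $\tau^{-q}$, the function $M$ is convex in that variable. It is therefore locally Lipschitz, and differentiable outside a countable set. The function $t\mapsto\ell_t(\hat z_\tau)$ touches $M$ from below at $\tau$, so $\tau M'(\tau)=qP_\tau(\hat v_\tau)$ wherever the derivative exists. Differentiating $\ell_\tau(t\hat z_\tau)$ at $t=1$ gives $2d=\|\hat z_\tau\|^2+qP_\tau(\hat v_\tau)$. Hence $\Delta_\tau=d-d_0-\frac12\tau M'(\tau)$ outside a countable set, and
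\begin{equation}\label{eq:int}
\int_1^T\Delta_\tau\frac{\dd\tau}\tau=(d-d_0)\log T-\tfrac12\bigl(M(T)-M(1)\bigr).
\end{equation}

To estimate $M(T)$, use the norm $|z|_T=\max(\|g\|_K,\|v\|_2,\|v\|_V/T)$. Evaluation at $s_i$ has dual norm $\rho_i=k(s_i,s_i)^{1/2}+B_T(s_i)^{1/2}$. By Lemma \ref{lem:Z} there is a $C$, independent of $T$, such that when $|z|_T=t$,
\[
C^{-1}\min(t^2,t^q)\le\tfrac12\|z\|^2+P_T(v)\le C\max(t^2,t^q).
\]
Since $2d\log t-C^{-1}\min(t^2,t^q)$ is bounded above, $M(T)\le\sum_i\log\rho_i^2+O(1)$.

For the reverse bound, choose $w_i$ with $|w_i|_T\le1$ and $f_{w_i}(s_i)\ge\rho_i/2$. Let $z=\sum_i\xi_iw_i$, with the $\xi_i$ independent and uniform on $[-1,1]$. Then $|z|_T\le d$. Applying Lemma \ref{lem:avg} to $\xi_i$ in the $i$th logarithm gives $M(T)\ge\E\ell_T(z)\ge\sum_i\log\rho_i^2-O(1)$.

Finally, $\log\rho_i^2=O(1)$ for $i\in I_0$, and $\log\rho_i^2=\log B_T(s_i)+O(1)$ for $i\notin I_0$. Substituting in \eqref{eq:int} completes the proof.
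\end{proof}

Since $B_1\le B_T\le T^2B_1$, each singular event takes between zero and one expected count on this logarithmic average. For Sobolev priors no averaging is needed, and the lost mass can be located. The proof combines defect measures \cite{Lions} with Derrick's dilation argument \cite{Derrick}.

\begin{prop}\label{prop:sob}
Let $\Omega=[0,1]^D$ with Lebesgue measure, let $k$ be continuous, and let the events be interior points. Let $V=W^{m,q}(\Omega)\subset C(\Omega)$, with $m$ a positive integer, $1\le q<\infty$ and $mq>D$, and let $P_\tau(v)=\tau^{-q}\sum_{|j|\le m}\|\partial^jv\|_q^q$. Then, weakly as measures,
\[
\hat\lambda_\tau(s)\dd s\ \longrightarrow\ (1-\theta)\sum_{i=1}^d\delta_{s_i},
\qquad\theta=\frac{qD}{2(mq-D)+qD}.
\]
\end{prop}

\begin{proof}
No point is regular. By Theorem \ref{thm:main} and Proposition \ref{prop:recover}, $\hat g_\tau\to0$ in $\HK$ and $|\hat v_\tau(s_i)|\to\infty$. By \eqref{eq:half}, $\|\hat v_\tau\|_2$ and $P_\tau(\hat v_\tau)$ are bounded. So $u_\tau=\hat v_\tau/\tau$ is bounded in $W^{m,q}$ and tends to zero in $L^2$. By Rellich's theorem it tends to zero in $W^{m-1,q}$. Pass to a subsequence along which
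\[
\frac c2\hat v_\tau^2\dd s\to\mathsf M,\qquad\sum_{|j|=m}|\partial^ju_\tau|^q\dd s\to\mathsf P
\]
weakly as finite measures on $\Omega$. Then $\mathsf M$ is also the limit of $\hat\lambda_\tau\dd s$.

For smooth $\phi$, compare $\hat z_\tau$ with $(\hat g_\tau,e^{t\phi}\hat v_\tau)$. The lower-order terms in Leibniz's rule vanish in the limit, so for all real $t$,
\[
2t\sum_i\phi(s_i)\le\int(e^{2t\phi}-1)\dd\mathsf M+\int(e^{qt\phi}-1)\dd\mathsf P .
\]
Differentiating at $t=0$ gives
\begin{equation}\label{eq:bal}
2\mathsf M+q\mathsf P=2\sum_i\delta_{s_i}.
\end{equation}
In particular, both measures are supported on the events.

Now fix an event location $s$ and $t>0$. Let $\Phi$ be a smooth diffeomorphism that equals $x\mapsto s+(x-s)/t$ near $s$, and equals the identity outside a closed interior ball around $s$ containing no other event location. Replacing $\hat v_\tau$ by $\hat v_\tau\circ\Phi$ leaves all values at events unchanged. The region where $\Phi$ passes between its two formulas is mapped into a compact set free of events, so by the chain rule it contributes nothing in the limit. Changing variables near $s$, we obtain
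\[
(t^D-1)\,\mathsf M\{s\}+(t^{D-mq}-1)\,\mathsf P\{s\}\ge0 .
\]
Differentiating at $t=1$ gives $D\,\mathsf M\{s\}=(mq-D)\,\mathsf P\{s\}$. Together with \eqref{eq:bal}, this identifies every subsequential limit $\mathsf M$ as the stated measure.
\end{proof}

The number $\theta$ is the exponent in the Gagliardo--Nirenberg inequality $\|v\|_\infty\le C\|v\|_2^{1-\theta}\|v\|_{W^{m,q}}^\theta$. In the Gaussian case $q=2$, each event carries mass $1-D/(2m)$.

\section{Consistency of the Limiting Estimator}

Leaving infinitely many effects unpenalized might be expected to cause overfitting even when the limit exists. We show that singular events are the only obstruction to consistency. Here $c$ plays the role of exposure and tends to infinity, with $\gamma$ fixed.

\begin{theorem}\label{thm:cons}
Suppose that $\int k(s,s)\dd\mu<\infty$, and let $f_0$ lie in the $L^2$ closure of $\HK+V$. Let the events form a Poisson process with intensity $\frac c2f_0^2$, and let $\hat f$ be a measurably chosen global maximizer of $\ell_\infty$. Then $\bigl\||\hat f|-|f_0|\bigr\|_2\to0$ in probability as $c\to\infty$ if and only if $f_0=0$ almost everywhere outside $\Omega_0$.
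\end{theorem}

\begin{proof}
The function $f_0$ vanishes almost everywhere on the set where all members of $\HK+V$ vanish. So almost surely $\ell_\infty\not\equiv-\infty$, and maximizers exist by weak compactness. Put $\nu=f_0^2\mu$ and $\nu_c=\frac2c\sum_i\delta_{s_i}$. For each measurable $A$, $\nu_c(A)$ has mean $\nu(A)$ and converges to it in probability. By scaling, every maximizer satisfies
\begin{equation}\label{eq:norm}
\|\hat f\|_2^2\le c^{-1}\|\hat f\|_{R_\infty}^2=\nu_c(\Omega_0).
\end{equation}
Consistency therefore requires $\nu(\Omega_0)=\nu(\Omega)$. From now on assume this equality.

\emph{Step 1: a bounded comparison.} Fix $0<\epsilon\le1/8$. Let $H=2+4\log(1/\epsilon)$ and $\varphi(y)=\max\{2(1-|y|),-H\}$. For $\xi$ uniform on $[-1,1]$, real $x$ and $y\neq0$, we claim that
\begin{equation}\label{eq:phi}
\E\log\bigl[(x/y+\epsilon^2\xi)^2\bigr]\ge\varphi(y)-6\epsilon-(H+2)\mathbf 1\{|x-1|>\epsilon\}.
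\end{equation}
The left side is at least $-H$ by Lemma \ref{lem:avg}. This settles the cases $|x-1|>\epsilon$ and $\varphi(y)=-H$. In the remaining case $|y|\le1+H/2\le1/\epsilon$, so $|x+\epsilon^2\xi y|\ge1-2\epsilon$. The left side is then at least $2\log(1-2\epsilon)-2\log|y|\ge-6\epsilon+2(1-|y|)$, which proves the claim.

Fix $f_1\in\HK+V$. Average the inequality $\ell_\infty(f_1+\epsilon^2\xi\hat f)\le\ell_\infty(\hat f)$ over $\xi$. The cross term in the penalty has mean zero. Using \eqref{eq:norm}, and \eqref{eq:phi} with $x=f_1/f_0$ and $y=\hat f/f_0$, we get
\begin{equation}\label{eq:basic}
\|\hat f\|_2^2+\int\varphi(\hat f/f_0)\dd\nu_c
\le\frac1c\|f_1\|_{R_\infty}^2+7\epsilon\,\nu_c(\Omega)+(H+2)\,\nu_c\{|f_1/f_0-1|>\epsilon\}.
\end{equation}

\emph{Step 2: a uniform law of large numbers.} Fix $C>\|f_0\|_2$, and let $\mathcal F_c=\{f:\|f\|_{R_\infty}\le C\sqrt c\}$. By \eqref{eq:norm}, $\hat f\in\mathcal F_c$ with probability tending to one. We show that
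\begin{equation}\label{eq:ulln}
\sup_{f\in\mathcal F_c}\Bigl|\int\varphi(f/f_0)\dd(\nu_c-\nu)\Bigr|\to0\quad\text{in probability}.
\end{equation}
The supremum is measurable by separability. We may replace $\varphi$ by $\psi=\varphi-2$, which is $2$-Lipschitz, vanishes at zero, and satisfies $|\psi|\le H+2$. Let $A_n=\{f_0\ne0,\ B\le nf_0^2\}$, so that $\nu(\Omega\setminus A_n)\to0$. The part of the integral outside $A_n$ contributes at most $2(H+2)\nu(\Omega\setminus A_n)$ to the expected supremum.

On $A_n$ we symmetrize. The difference of two independent copies of the process has the law of $\sum_j\eta_j\delta_{t_j}$, where $(t_j)$ is Poisson with intensity $cf_0^2$ and the $\eta_j$ are independent random signs. The contraction inequality \cite[Theorem 4.12]{LT} states that, for a bounded set of vectors $y$ and an $a$-Lipschitz $\psi$ with $\psi(0)=0$,
\[
\E\sup_y\Bigl|\sum_j\eta_j\psi(y_j)\Bigr|\le2a\,\E\sup_y\Bigl|\sum_j\eta_jy_j\Bigr| .
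\]
So the part on $A_n$ contributes at most
\[
\frac8c\,C\sqrt c\ \E\Bigl\|\sum_{t_j\in A_n}\eta_j\frac{r_\infty(\cdot,t_j)}{f_0(t_j)}\Bigr\|_{R_\infty}
\le8C\Bigl(\int_{A_n}r_\infty(s,s)\dd\mu\Bigr)^{1/2}.
\]
The operator $U^*U\le J^*J$ has trace at most $\int k(s,s)\dd\mu$. Let $(h_j)$ be an orthonormal basis of $\HK$ made of its eigenvectors, with eigenvalues $\omega_j$. For almost every $s\in\Omega_0$ we have $\ip{\kappa_s}{h_j}_K=(Uh_j)(s)$. Hence \eqref{eq:r} gives
\[
\int_{A_n}r_\infty(s,s)\dd\mu\le\frac nc\|f_0\|_2^2+\sum_j\frac{\omega_j}{c\omega_j+\gamma}.
\]
This tends to zero as $c\to\infty$, by dominated convergence. Letting $c\to\infty$ and then $n\to\infty$ proves \eqref{eq:ulln}.

\emph{Step 3: conclusion.} We have $\int\varphi(\hat f/f_0)\dd\nu\ge2\|f_0\|_2^2-2\int|\hat ff_0|\dd\mu$, and $c^{-1}\|f_1\|_{R_\infty}^2\to\|f_1\|_2^2$. Combining \eqref{eq:basic}, \eqref{eq:ulln} and Chebyshev's inequality gives
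\[
\bigl\||\hat f|-|f_0|\bigr\|_2^2\le\|f_1\|_2^2-\|f_0\|_2^2+7\epsilon\|f_0\|_2^2+\frac{H+2}{\epsilon^2}\|f_1-f_0\|_2^2+o_P(1).
\]
Choosing first $\epsilon$ small and then $f_1$ close to $f_0$ makes the deterministic terms arbitrarily small.
\end{proof}

In particular, if $k$ has finite trace, $\HK$ is dense in $L^2$, and almost every point is regular, then the limiting estimator is consistent in Hellinger distance for every integrable intensity. The function $B$ may be unbounded and need not satisfy any moment condition.

\section{Discussion}

Finite dimension and Gaussianity are both inessential to the representer structure of the diffuse limit. What matters is whether the $L^2$ norm of an effect controls its values at the events. Where it does, the integral term of the Poisson likelihood regularizes the effects by itself, and every diffuse prior leads to the same finite-dimensional problem. Where it does not, the effects absorb the event and the rest of the fit ignores it. This condition can be checked from $V$ and $\mu$ before any data are collected. A harmonic trend may be left unpenalized, for instance, whereas an unknown function of a continuously distributed covariate may not.

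Our results concern penalized likelihood estimators, and we have not studied the full posterior under non-Gaussian priors. Theorem \ref{thm:cons} takes the diffuse limit before the exposure grows, and it concerns the intensity and not its two components. Joint limits and rates for the recovered effects remain to be studied. Finally, the limiting likelihood is concave only within each sign pattern, so finding its global maximizer is a separate computational problem.

\begin{thebibliography}{99}

\bibitem{ACS} R. Agarwal, Z. Chen and S. V. Sarma (2015). Nonparametric estimation of band-limited probability density functions. arXiv:1503.06236.

\bibitem{Akh} N. I. Akhiezer (1965). \emph{The Classical Moment Problem and Some Related Questions in Analysis}. Oliver and Boyd.

\bibitem{Aron} N. Aronszajn (1950). Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 337--404.

\bibitem{BST} C. Ben\'itez, Y. Sarantopoulos and A. Tonge (1998). Lower bounds for norms of products of polynomials. \emph{Math. Proc. Cambridge Philos. Soc.} 124, 395--408.

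\bibitem{CJ} M. Choi and S. Jeong (2026). Asymptotically valid Laplace variational inference for Bayesian nonparametric clustering of marked point patterns. arXiv:2605.09562.

\bibitem{DM} G. Dal Maso (1993). \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser.

\bibitem{dMTT} G. F. de Montricher, R. A. Tapia and J. R. Thompson (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. \emph{Ann. Statist.} 3, 1329--1348.

\bibitem{Derrick} G. H. Derrick (1964). Comments on nonlinear wave equations as models for elementary particles. \emph{J. Math. Phys.} 5, 1252--1254.

\bibitem{FTS} S. Flaxman, Y. W. Teh and D. Sejdinovic (2017). Poisson intensity estimation with reproducing kernels. \emph{Electron. J. Stat.} 11, 5081--5104.

\bibitem{KW} G. S. Kimeldorf and G. Wahba (1970). A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. \emph{Ann. Math. Statist.} 41, 495--502.

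\bibitem{LT} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem{LeDuc} M. LeDuc (2026). An RKHS framework for fixed effects in permanental process models. arXiv:2608.17908.

\bibitem{LLOK} J. Lee, K. Lee, J. Oh and S. Kim (2026). The Bayesian representer theorem and its characterization. arXiv:2612.00717.

\bibitem{Lions} P.-L. Lions (1985). The concentration-compactness principle in the calculus of variations. The limit case, Part 1. \emph{Rev. Mat. Iberoam.} 1, 145--201.

\bibitem{MM} P. McCullagh and J. M{\o}ller (2006). The permanental process. \emph{Adv. Appl. Probab.} 38, 873--888.

\bibitem{PBV} E. Pauwels, F. Bach and J.-P. Vert (2018). Relating leverage scores and density using regularized Christoffel functions. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem{Simon} B. Simon (1978). A canonical decomposition for quadratic forms with applications to monotone convergence theorems. \emph{J. Funct. Anal.} 28, 377--385.

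\bibitem{TA} R. Takhanov and Z. Assylbekov (2026). Conditional KRR: injecting unpenalized features into kernel methods with applications to kernel thresholding. arXiv:2605.26067.

\bibitem{WB} C. J. Walder and A. N. Bishop (2017). Fast Bayesian intensity estimation for the permanental process. \emph{Proc. Mach. Learn. Res.} 70, 3579--3588.

\end{thebibliography}

\end{document}
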